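# PAC-Bayes Bounds for Arbitrary Sample-Dependent Priors and Bounded-Difference Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a PAC-Bayes inequality for i.i.d. samples in which the prior may depend on the sample arbitrarily, and the empirical loss may be replaced by any statistic with bounded differences. The dependence is charged through the *influence* $\kappa$: the total relative decrease of the prior density under single deletions, maximized over subsamples of the observed sample. If replacing one point changes the statistic by at most $s$, then the fixed-prior inequality holds with one extra term, $2s\kappa$. The constant $2$ is optimal. For averages of losses in $[0,1]$ over $m\ge8$ points, the upper PAC-Bayes-kl bound holds once $\kappa/m$ is added to the empirical loss, and this bound is asymptotically attained. The results strengthen the infinite-Rényi sensitivity bound of Awasthi, Kale, Karp and Mohri and remove its sensitivity assumption. They also extend their infinite-Rényi covering bound, in the case of a ghost sample of size $m$.

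## 1 Introduction

A PAC-Bayes bound controls the risk of a randomized predictor $Q$ through its relative entropy from a prior [McAllester, 1999; Seeger, 2002; Catoni, 2007]. A prior fitted to the sample can make this divergence much smaller, but the bound must then account for the fitting.

Awasthi, Kale, Karp and Mohri [2020], cited below as AKKM, do so in two ways. Their Theorem 1 applies to any family of priors and charges a term of order $\sqrt{\log\mathcal N/m}$, where $\mathcal N$ is a covering number. Their Theorem 5 assumes $\mathsf D_\infty$ sensitivity $\epsilon$: replacing any point of any sample changes the prior density of any hypothesis by a factor of at most $e^\epsilon$.

This assumption excludes priors that depend strongly on even a few points. Covering numbers allow such priors, but can charge $\sqrt{k/m}$ for $k$ influential points. We show that the correct charge is linear in a sum of one-sided deletion effects, and that no sensitivity assumption is needed. For every sample-dependent prior, every loss in $[0,1]$ and $m\ge 8$, with probability $1-\delta$, all posteriors satisfy

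$$
L(Q)\le \widehat L_S(Q)+\frac{\kappa(S,Q)}m+\sqrt{\frac{\mathsf D(Q\|P_S)+\log(2\sqrt m/\delta)}{2m}}. \tag{1}
$$

The influence $\kappa(S,Q)$ involves only subsamples of $S$ and is averaged over hypotheses drawn from $Q$. It is at most $m\epsilon$ under the assumption of AKKM, and at most $k$ for a prior built from a stable compression scheme of size $k$.

Our main result, Theorem 1, goes beyond average losses. It transfers every exponential-moment bound for a bounded-difference statistic from fixed priors to sample-dependent priors. This covers, for example, U-statistics with bounded kernels, suprema over hypothesis sets, and generalization gaps of uniformly stable algorithms.

**Related work.** A prior can be learned on a reserved or random part of the sample [Ambroladze et al., 2006; Negrea et al., 2019; Dziugaite et al., 2021], or placed on compression sets [Laviolette and Marchand, 2007].

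Priors obtained through differential privacy are studied by Dziugaite and Roy [2018], Rivasplata et al. [2020] and Lampert et al. [2026], building on max-information [Dwork et al., 2015]. Privacy also gives generalization for bounded-difference statistics [Bassily et al., 2016]. Maurer [2024] treats priors whose log-density has bounded or sub-Gaussian differences. For $\epsilon$-sensitive priors and average losses, he already obtains an $O(\epsilon)$ charge, as well as variance-sensitive bounds. We claim no improvement over his results in that special case. Proposition 1 shows how such bounds combine with ours.

Stable compression is analyzed by Bousquet et al. [2020] and Hanneke and Kontorovich [2021]. The closest precedent for the linear charge in (1) is Campi and Garatti [2023]. They obtain the leading term $k/m$, with $k$ the observed compression size, for deterministic stable compression and binary losses. The normalized sums in our proof of Theorem 2 generalize the binomial ratios in their bound. To our knowledge, the linear charge for arbitrary randomized priors and its extension to all bounded-difference statistics are new.

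Several ingredients are borrowed. Counting the points whose deletion changes an output appears in the sampling lemma of Gärtner and Welzl [2001]. Our condition on densities resembles the self-bounding property [Boucheron et al., 2013]. Thinning a dependent sequence to an independent one, a coordinate at a time, is a standard coupling idea; see Liggett et al. [1997].

Section 2 defines influence, and Section 3 gives the general bounds. Section 4 treats priors of bounded influence and gives lower bounds. All proofs are in the appendices.

## 2 Preliminaries

The example space $\mathcal Z$ and the hypothesis space $\mathcal H$ are standard Borel, and all given functions and kernels are measurable. The sample is $S=(z_1,\dots,z_m)\sim\mathcal D^m$. For a loss $L:\mathcal H\times\mathcal Z\to[0,1]$, write

$$
L(h)=\mathbb E_{z\sim\mathcal D}L(h,z),\qquad \widehat L_S(h)=\frac1m\sum_{i=1}^mL(h,z_i).
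$$

Their averages under $Q\in\Delta(\mathcal H)$ are $L(Q)$ and $\widehat L_S(Q)$. Relative entropy is denoted by $\mathsf D$, and $\mathsf D_\infty(P\|P')\le\alpha$ means $P\le e^\alpha P'$. Throughout, $\delta\in(0,1)$, and "all $Q$" means all $Q$ with $\mathsf D(Q\|P_S)<\infty$.

A *statistic* is a function $F:\mathcal H\times\mathcal Z^m\to\mathbb R$. It has *differences at most $s$* if $|F(h,S)-F(h,S')|\le s\,d(S,S')$ for all $h,S,S'$, where $d$ is the Hamming distance.

**Definition 1.** A *deletion family* for the priors $(P_S)$ is a collection of distributions $P_{S,T}\in\Delta(\mathcal H)$, $T\subseteq[m]$, such that $P_{S,[m]}=P_S$ and $P_{S,T}$ depends on $S$ only through $S_T=(z_i)_{i\in T}$.

Every sample-dependent prior has a deletion family: fill the positions outside $T$ with a fixed point. If the prior comes from an algorithm that accepts any sample size, one can instead run it on $S_T$. The family is always chosen before the sample is drawn.

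Let $p_{S,T}$ be a jointly measurable density of $P_{S,T}$ with respect to $\mu_S=\sum_TP_{S,T}$.

**Definition 2.** For $r\in[m]$, the *influence at radius $r$* is

$$
\kappa_r(S,h)=\max_{\substack{|T|>m-r\\ p_{S,T}(h)>0}}\ \sum_{i\in T}\left(1-\frac{p_{S,T\setminus i}(h)}{p_{S,T}(h)}\right)_+ ,
$$

where an empty maximum is zero. The *influence* is $\kappa=\kappa_m$. We write $\kappa_r(S,Q)=\mathbb E_{h\sim Q}\,\kappa_r(S,h)$.

Each point contributes at most one, and a deletion that increases the density contributes nothing. A family has *influence at most $k$* if $\kappa(S,\cdot)\le k$ holds $\mu_S$-almost everywhere for every $S$. Equivalently, as measures,

$$
\sum_{i\in T}(P_{S,T}-P_{S,T\setminus i})^+\le kP_{S,T}\qquad\text{for all }S,T. \tag{2}
$$

We use the usual *change of measure*. If $Y$ is bounded below and $\mathbb E_S\mathbb E_{h\sim P_S}e^{Y(h,S)}\le C$, then with probability at least $1-\delta$, for all $Q$,

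$$
\mathbb E_{h\sim Q}Y(h,S)\le \mathsf D(Q\|P_S)+\log(C/\delta). \tag{3}
$$

This follows from Markov's inequality and the Donsker–Varadhan inequality $\mathbb E_QY\le\mathsf D(Q\|P)+\log\mathbb E_Pe^Y$.

## 3 General sample-dependent priors

In this section the priors and their deletion family are arbitrary unless stated otherwise.

### 3.1 A transfer theorem

**Theorem 1.** Let $F$ have differences at most $s>0$, and let $\Gamma(h)=\mathbb E_{S'\sim\mathcal D^m}e^{F(h,S')}$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, for all $Q$,

$$
\mathbb E_{h\sim Q}\big[F(h,S)-\log\Gamma(h)\big]\le \mathsf D(Q\|P_S)+2s\,\kappa(S,Q)+\log\frac1\delta .
$$

For any fixed $r\in[m]$ with $r\ge4sm$, the same statement holds with $\kappa_r$ in place of $\kappa$ and $\log(2/\delta)$ in place of $\log(1/\delta)$.

For a fixed prior, the constant family has $\kappa=0$, and this is the classical inequality. The moment $\Gamma(h)$ is computed on a fresh sample, so any concentration inequality for independent data can be used to bound it.

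The proof has two steps. The first is deterministic: a function of small influence keeps much of its value under random deletions, whichever points are more likely to be deleted.

**Lemma 1.** Let $k\ge0$, and let $f:2^{[m]}\to[0,\infty)$ satisfy

$$
\sum_{i\in T}\big(f(T)-f(T\setminus i)\big)_+\le kf(T) \tag{4}
$$

for all $T$. Let $\tau>0$ and $a_1,\dots,a_m\in[0,e^\tau-1]$. Then

$$
\sum_{J\subseteq[m]}f(J^c)\prod_{i\in J}a_i\ \ge\ e^{-k\tau}f([m])\prod_{i=1}^m(1+a_i).
$$

If (4) is assumed only for $|T|>m-r$, the inequality holds with its right side multiplied by $(1-m\tau/r)_+$.

The second step chooses the deletion probabilities as a function of $h$. They turn the tilted law $e^{F(h,\cdot)}\mathcal D^m/\Gamma(h)$ into a law on partial samples that is the same for every $h$. The prior on the partial sample then integrates to one.

**Lemma 2.** For $F$ and $\Gamma$ as in Theorem 1,

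$$
\mathbb E_S\,\mathbb E_{h\sim P_S}\left[\frac{e^{F(h,S)-2s\kappa(S,h)}}{\Gamma(h)}\right]\le1 .
$$

If $r\in[m]$ and $r\ge4sm$, the same expectation with $\kappa_r$ is at most $2$.

### 3.2 Learning bounds

**Corollary 1.** Let $R$ have differences at most $1/m$, and put $\overline R(h)=\mathbb E_{S'}R(h,S')$. With probability at least $1-\delta$, for all $Q$,

$$
\mathbb E_{h\sim Q}\big[\overline R(h)-R(h,S)\big]\le\frac{2\kappa(S,Q)}m+\sqrt{\frac{\mathsf D(Q\|P_S)+\log(2/\delta)}m}. \tag{5}
$$

Also, for fixed $K>0$ and $r\in[m]$, with probability at least $1-\delta$, all $Q$ with $\mathsf D(Q\|P_S)+\log(2/\delta)\le K$ satisfy

$$
\mathbb E_{h\sim Q}\big[\overline R(h)-R(h,S)\big]\le\frac{2\kappa_r(S,Q)}m+\sqrt{\frac K{2m}}+\frac{4K}r. \tag{6}
$$

For example, let $h$ index a set of predictors $\mathcal G_h$, and take $-R(h,S)=\sup_{g\in\mathcal G_h}(L(g)-\widehat L_S(g))$. By symmetrization, $-\overline R(h)$ is at most twice the Rademacher complexity of the loss class of $\mathcal G_h$. Thus (5) gives the cost of choosing that set on the same sample.

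For average losses, the coefficient of the influence improves to one. For $a\ge0$ and $b\in[0,1]$, let

$$
\mathrm{kl}_+(a\|b)=\sup_{\lambda\ge0}\big[-\lambda a-\log(1-b+be^{-\lambda})\big]. \tag{7}
$$

This equals the binary relative entropy $\mathrm{kl}(a\|b)$ when $a<b$, and zero otherwise. It is jointly convex, being a supremum of jointly convex functions.

**Theorem 2.** Let $m\ge8$ and let the loss take values in $[0,1]$. With probability at least $1-\delta$, for all $Q$,

$$
\mathrm{kl}_+\!\left(\widehat L_S(Q)+\frac{\kappa(S,Q)}m\,\Big\|\,L(Q)\right)\le\frac{\mathsf D(Q\|P_S)+\log(2\sqrt m/\delta)}m. \tag{8}
$$

The right side is exactly that of the fixed-prior bound of Maurer [2004]. Pinsker's inequality gives (1).

### 3.3 Statistics without bounded differences

For a general statistic, influence $k$ can be paid for by editing at most $4k$ points of the sample.

**Theorem 3.** Fix $k\ge0$. Let $F\ge0$ be a statistic with $\mathbb E_{S'}e^{F(h,S')}\le C$ for all $h$. With probability at least $1-\delta$, all $Q$ under which $\kappa(S,h)\le k$ almost surely satisfy

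$$
\mathbb E_{h\sim Q}\Big[\inf_{d(S,S')\le4k}F(h,S')\Big]\le4\left(\mathsf D(Q\|P_S)+\log\frac{2C}\delta\right).
$$

This also transfers tail bounds that are stronger than the bounded differences inequality.

**Corollary 2.** Suppose the family has influence at most $k$. Let $G$ have differences at most $\beta$. Let $\psi:[0,\infty)\to\mathbb R$ be continuous, concave, increasing and unbounded, with $\mathbb P_{S'}[G(h,S')>\psi(u)]\le e^{-u}$ for all $h$ and $u\ge0$. Then with probability at least $1-\delta$, for all $Q$,

$$
\mathbb E_{h\sim Q}G(h,S)\le4k\beta+\psi(8K_Q),\qquad K_Q=\mathsf D(Q\|P_S)+\log(4/\delta).
$$

Suppose, for instance, that each $h$ indexes a deterministic algorithm with loss in $[0,1]$, whose loss at any test point changes by at most $\gamma$ when one training point is replaced. Its generalization gap $G$ has differences at most $2\gamma+1/m$. Nguyen-Cung and Nguyen [2026] show that the tail condition holds with $\psi(u)=c\big(\gamma(u+1)+\sqrt{(u+1)/m}\big)$ for a universal $c$. Choosing the algorithm on its own training sample therefore gives

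$$
\mathbb E_{h\sim Q}G(h,S)=O\!\left(k\Big(\gamma+\frac1m\Big)+\gamma K_Q+\sqrt{\frac{K_Q}m}\right).
$$

### 3.4 Covering numbers

For a double sample $U=(z_{i,b})_{i\in[m],\,b\in\{0,1\}}$ and $\sigma\in\{0,1\}^m$, let $U_\sigma=(z_{i,\sigma_i})_i$. With $U$ fixed, we may regard $\sigma$ as the sample and form deletion families for it.

**Corollary 3.** Fix $\alpha,k\ge0$ and $N\ge1$. Suppose that for each $U$ there are $N$ deletion families $(P^{U,j}_{\sigma,T})$, measurable in $U$ and each of influence at most $k$, such that

$$
\min_{j\le N}\mathsf D_\infty\big(P_{U_\sigma}\,\|\,P^{U,j}_{\sigma,[m]}\big)\le\alpha\qquad\text{for all }\sigma .
$$

Then with probability at least $1-\delta$, for all $Q$,

$$
L(Q)-\widehat L_S(Q)\le\frac{4k}m+2\sqrt{\frac{\mathsf D(Q\|P_S)+\alpha+\log N+\log(2/\delta)}m}.
$$

The $\mathsf D_\infty$ covers of AKKM are the case in which the covering families are constant, so that $k=0$. The corollary therefore implies the $\mathsf D_\infty$ bound of their Theorem 1 for a ghost sample of size $m$. That case is an instance of known double-sample arguments [Catoni, 2007; Steinke and Zakynthinou, 2020]. The extension is that the members of the cover may depend on which points were used for training.

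## 4 Stable sample-dependent priors

Direct evaluation of $\kappa$ involves exponentially many subsamples. We now give rules for bounding it.

### 4.1 Priors of bounded influence

**Lemma 3.** Influence at most $k$ is preserved by mixtures with fixed weights and by post-processing with a sample-independent kernel. If $h_1$ is drawn from a family of influence at most $k_1$, and $h_2$ from a family of influence at most $k_2$ for every value of $h_1$, then the joint family has influence at most $k_1+k_2$.

The last statement extends the composition property of compression schemes [Cummings et al., 2016].

**Lemma 4.**

(a) If $P_{S,T}\le e^\epsilon P_{S,T\setminus i}$ for all $S$ and $i\in T$, the influence is at most $m(1-e^{-\epsilon})$. Every prior of $\mathsf D_\infty$ sensitivity $\epsilon$ has such a family.

(b) Let $A$ be a deterministic map such that, on every partial sample, at most $k$ single deletions change its output. If $P_{S,T}$ is a function of $A(S_T)$, the influence is at most $k$. This includes stable compression schemes of size $k$.

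(c) Fix $\omega:\mathcal Z\to[0,\infty)$. Selecting $(i,z_i)$, $i\in T$, with probability proportional to $\omega(z_i)$ has influence at most one. Here a null symbol is returned if all weights vanish.

(d) Let $z_i=(x_i,y_i)$ with $x_i\in\mathbb R^n$, $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. For fixed $C,\eta>0$, let $w_T$ minimize

$$
\tfrac12\|w\|^2+C\sum_{i\in T}(1-y_i\langle w,x_i\rangle)_+ ,
$$

and let $V_T$ be the minimum. If $P_{S,T}$ has density proportional to $e^{-\|h-w_T\|/\eta}$ on $\mathbb R^n$, then $\kappa(S,h)\le2V_{[m]}/\eta$.

By (c) and Lemma 3, any prior computed from $k$ centers chosen by $k$-means++ seeding has influence at most $k$.

In (d), suppose the observed sample is separated with margin $\rho$ by a hyperplane through the origin. Then $V_{[m]}\le1/(2\rho^2)$, so centering the prior at the SVM solution costs at most $1/(\eta\rho^2m)$ in (1), however many support vectors there are. In contrast, the $\mathsf D_\infty$ sensitivity is at least $2\min\{C,1\}/\eta$ for every $m$. To see this, take one unit feature vector, set the others to zero, and flip its label.

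### 4.2 Comparison with sensitivity and covering bounds

**Corollary 4.** Suppose the family has influence at most $m\epsilon$, as can be arranged under $\mathsf D_\infty$ sensitivity $\epsilon$. With probability at least $1-\delta$, for all $Q$,

$$
L(Q)-\widehat L_S(Q)\le2\epsilon+\sqrt{\frac{\mathsf D(Q\|P_S)+\log(2/\delta)}m}.
$$

The right side is smaller than the bound on the same gap in Theorem 5 of AKKM.

In particular, their terms in $\epsilon^{4/5}$, $\epsilon^{2/3}\mathfrak R_m(\mathcal H)^{1/3}$ and $\epsilon\sqrt m\,\mathfrak R_m(\mathcal H)$, where $\mathfrak R_m$ is the Rademacher complexity, are unnecessary even under this weaker assumption.

The gain over covering numbers can be polynomial. Let $k\le m$ and $\mathcal Z=\mathcal H=\{0,1,2\}^k$, and let $P_S$ be the point mass at the coordinatewise maximum of $S$. Its $\mathsf D_\infty$ sensitivity is infinite, while its influence is at most $k$ by Lemma 4(b).

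A double sample consisting of $e_j,2e_j$ for $j\le k$, together with zeros, produces at least $2^k$ distinct point masses. One distribution covers at most $e^\alpha$ of them at scale $\alpha$, so $\alpha+\log\mathcal N\ge k\log2$. For $k=\lfloor\sqrt m\rfloor$, the $\mathsf D_\infty$ covering bound thus charges $\Omega(m^{-1/4})$, whereas (1) charges at most $m^{-1/2}$.

When one stage of the prior is private, exponential-moment bounds designed for that stage, such as those of Maurer [2024], can be kept.

**Proposition 1.** Let $P_S$ draw $h_1$ from a prior with influence function $\kappa$, and then draw $h_2$ from $P^2_S(\cdot\mid h_1)$, which has $\mathsf D_\infty$ sensitivity $\epsilon$ for each $h_1$. Let $\Phi$ be a bounded statistic with differences at most $s>0$ such that

$$
\mathbb E_{S'}\mathbb E_{h_2\sim P^2_{S'}(\cdot\mid h_1)}e^{\Phi(h_1,h_2,S')}\le C\qquad\text{for all }h_1 .
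$$

With probability at least $1-\delta$, all $Q$, with first marginal $Q_1$, satisfy

$$
\mathbb E_Q\Phi(h_1,h_2,S)\le\mathsf D(Q\|P_S)+2(s+\epsilon)\kappa(S,Q_1)+\log(C/\delta).
$$

### 4.3 Lower bounds

**Theorem 4.** Fix $0<b<a\le p<1$. There are finite learning problems indexed by $m$, deletion families of influence at most $bm$, and posteriors $Q=Q_S$ such that, in probability,

$$
\frac{\kappa(S,Q)}m\to b,\qquad \widehat L_S(Q)\to a-b,\qquad L(Q)\to p,\qquad \frac{\mathsf D(Q\|P_S)}m\to\mathrm{kl}(a\|p).
$$

There are also statistics $R$ with differences at most $1/m$ for which

$$
\mathbb E_Q[\overline R(h)-R(h,S)]\to p-a+2b(1-p).
$$

Consequently, for fixed $\delta$, both sides of (8) have the same limit. The coefficient of the influence cannot be reduced in Theorem 1, in (5), or in (8).

The next result shows that the term $K/r$ in (6) is also necessary, up to a constant. In particular, single deletions from the full sample alone cannot certify generalization.

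**Theorem 5.** For every $m\ge2$, $r\in[m]$ and $K\ge1$, there are a finite learning problem and a deletion family such that, with probability at least $1-1/m$, some $Q$ satisfies

$$
\kappa_r(S,Q)=0,\qquad \mathsf D(Q\|P_S)\le2K,\qquad \widehat L_S(Q)=0,\qquad L(Q)\ge\tfrac14\min\{1,K/r\}.
$$

## 5 Conclusion

For i.i.d. samples and bounded-difference statistics, arbitrary sample dependence of a PAC-Bayes prior costs a term linear in its influence. The optimal coefficient is two in general and one for average losses. It remains open whether the coefficient is one for all permutation-invariant statistics, and for which further priors the influence can be bounded efficiently.

## A Proofs of results in Section 3

### A.1 Proof of Theorem 1

The function $Y=F-\log\Gamma-2s\kappa$ is bounded, since $|F-\log\Gamma|\le ms$ and $0\le\kappa\le m$. By Lemma 2, we may apply (3) with $C=1$. For the local statement, use $\kappa_r$ and $C=2$. ∎

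### A.2 Proof of Lemma 1

Put $\rho_i=\log(1+a_i)/\tau\in[0,1]$. Starting from $T_0=[m]$, delete each index $i$ independently at rate $\rho_i$, and let $T_t$ be the set remaining at time $t$. Index $i$ survives to time $\tau$ with probability $1/(1+a_i)$, so

$$
\mathbb Ef(T_\tau)=\frac{\sum_Jf(J^c)\prod_{i\in J}a_i}{\prod_i(1+a_i)}. \tag{9}
$$

For any function $\phi$ on subsets,

$$
\frac d{dt}\mathbb E\phi(T_t)=\mathbb E\sum_{i\in T_t}\rho_i\big(\phi(T_t\setminus i)-\phi(T_t)\big). \tag{10}
$$

For $\phi=f$, condition (4) and $0\le\rho_i\le1$ show that the right side is at least $-k\,\mathbb Ef(T_t)$. Hence $\mathbb Ef(T_\tau)\ge e^{-k\tau}f([m])$, and (9) gives the first claim.

For the second claim, define for $0\le t\le\tau$

$$
\chi_t(n)=\big(r-n-m(\tau-t)\big)_+,\qquad y(t)=\mathbb E\big[f(T_t)\,\chi_t(m-|T_t|)\big].
$$

The function $y$ is continuous and piecewise smooth. Exclude the finitely many $t$ at which $r-n-m(\tau-t)=0$ for some integer $n$. At other times, (10) shows that $y'(t)$ is the expectation, at $T=T_t$ and $n=m-|T|$, of

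$$
f(T)\,\partial_t\chi_t(n)-f(T)\big(\chi_t(n)-\chi_t(n+1)\big)\sum_{i\in T}\rho_i+\chi_t(n+1)\sum_{i\in T}\rho_i\big(f(T\setminus i)-f(T)\big).
$$

If $\chi_t(n)=0$, all three terms vanish. Otherwise $\partial_t\chi_t(n)=m$ and $0\le\chi_t(n)-\chi_t(n+1)\le1$, so the first two terms have a nonnegative sum. In this case also $n<r$, so (4) applies to $T$, and the third term is at least $-kf(T)\chi_t(n)$.

Thus $y'\ge-ky$, and

$$
r\,\mathbb Ef(T_\tau)\ge y(\tau)\ge e^{-k\tau}y(0)=e^{-k\tau}(r-m\tau)_+f([m]).
$$

Together with (9), this proves the second claim. ∎

### A.3 Proof of Lemma 2

For fixed $h$, define

$$
\Gamma_i=\mathbb E\big[e^{F(h,S)}\mid z_1,\dots,z_i\big],\qquad w_i=\Gamma_i/\Gamma_{i-1},
$$

where the conditional expectation is the integral over the remaining coordinates. Then $\prod_iw_i=e^{F(h,S)}/\Gamma(h)$.

Replacing $z_i$ changes $\Gamma_i$ by a factor of at most $e^s$, and $\Gamma_{i-1}$ is the average of $\Gamma_i$ over $z_i$. Therefore $e^{-s}\le w_i\le e^s$ and $\int w_i\,\mathcal D(dz_i)=1$. Set $a_i=e^sw_i-1$. This is a function of $h,z_1,\dots,z_i$ satisfying

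$$
0\le a_i\le e^{2s}-1,\qquad \int a_i\,\mathcal D(dz_i)=e^s-1. \tag{11}
$$

For each pair $(S,h)$, the function $f(T)=p_{S,T}(h)$ satisfies (4) with $k=\kappa(S,h)$. This is Definition 2 when $f(T)>0$, and it is trivial when $f(T)=0$. Lemma 1 with $\tau=2s$ gives

$$
p_{S,[m]}(h)\,\frac{e^{F(h,S)-2s\kappa(S,h)}}{\Gamma(h)}\le e^{-sm}\sum_{J\subseteq[m]}p_{S,J^c}(h)\prod_{i\in J}a_i .
$$

Integrate over $\mu_S(dh)$ and then over $S$. The expectation in the lemma is at most

$$
e^{-sm}\sum_J\mathbb E_S\,\mathbb E_{h\sim P_{S,J^c}}\prod_{i\in J}a_i. \tag{12}
$$

Fix $J$. The distribution $P_{S,J^c}$ does not depend on $S_J$. By Tonelli's theorem, we may therefore fix $S_{J^c}$ and $h$, and integrate over $S_J$ first.

Do so in decreasing order of index. If $i$ is the largest remaining index of $J$, then $a_i$ is the only remaining factor that depends on $z_i$. By (11), it integrates to the constant $e^s-1$. The term for $J$ thus equals $(e^s-1)^{|J|}$, and (12) equals

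$$
e^{-sm}\sum_J(e^s-1)^{|J|}=1 .
$$

For $\kappa_r$, use the second part of Lemma 1. Its additional factor is $1-2sm/r\ge1/2$. ∎

### A.4 Proof of Corollary 1

For $s>0$, the statistic $F=-smR$ has differences at most $s$. The bounded differences inequality in exponential form [McDiarmid, 1989] gives

$$
\log\Gamma(h)\le-sm\overline R(h)+ms^2/8. \tag{13}
$$

Put $W=\overline R(h)-R(h,S)-2\kappa(S,h)/m$. Under $S\sim\mathcal D^m$ and $h\sim P_S$, Lemma 2 yields $\mathbb Ee^{smW}\le e^{ms^2/8}$ for every $s>0$. Taking $s=4x$ gives $\mathbb P[W>x]\le e^{-2mx^2}$ for $x>0$. So $2mW_+^2$ is stochastically dominated by a standard exponential variable, and

$$
\mathbb E_S\mathbb E_{h\sim P_S}e^{mW_+^2}\le2. \tag{14}
$$

Now (3) and Jensen's inequality give (5).

For (6), take $s=\min\{\sqrt{8K/m},\,r/(4m)\}$. The local form of Theorem 1 and (13) bound the left side of (6) by

$$
\frac{2\kappa_r(S,Q)}m+\frac s8+\frac K{sm}.
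$$

Finally, $s/8\le\sqrt{K/(8m)}$ and $K/(sm)\le\sqrt{K/(8m)}+4K/r$. ∎

### A.5 Proof of Theorem 2

Let $g_i=1-L(h,z_i)$, $G=\sum_ig_i$ and $q=1-L(h)$. For $0\le j\le m$, define

$$
A_j(S,h)=\sum_{|J|=j}p_{S,J^c}(h)\prod_{i\in J}g_i .
$$

For $u>0$, apply Lemma 1 with $a_i=ug_i$ and $\tau=\log(1+u)$. Since $1+ug_i\ge(1+u)^{g_i}$, we obtain

$$
p_{S,[m]}(h)(1+u)^{G-\kappa(S,h)}\le\sum_{j=0}^mu^jA_j. \tag{15}
$$

This also holds at $u=0$.

Because $P_{S,J^c}$ does not depend on $S_J$, every $\phi\ge0$ satisfies

$$
\mathbb E_S\int\phi(h)A_j\,d\mu_S=\sum_{|J|=j}\mathbb E_S\mathbb E_{h\sim P_{S,J^c}}\big[\phi(h)q^j\big].
$$

Taking $\phi=\mathbf 1\{q=0\}$ shows that, for $j\ge1$, $A_j=0$ almost everywhere on $\{q=0\}$. Define $M_0=A_0$. For $j\ge1$, let $M_j=A_j/\big(\binom mjq^j\big)$ if $q>0$, and $M_j=0$ otherwise. The same identity gives $\mathbb E_S\int M_j\,d\mu_S\le1$.

Divide (15) by $(1+qu)^m$ and put $\vartheta=qu/(1+qu)$. Almost everywhere, simultaneously for all $u\ge0$,

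$$
p_{S,[m]}(h)\frac{(1+u)^{G-\kappa(S,h)}}{(1+qu)^m}\le\sum_jM_j\binom mj\vartheta^j(1-\vartheta)^{m-j}\le\sum_jb_jM_j,
$$

where $b_j=\binom mj(j/m)^j(1-j/m)^{m-j}$.

Substituting $1+u=e^\lambda$ in (7), the supremum over $u$ of the fraction on the left is $e^Y$, with

$$
Y=m\,\mathrm{kl}_+\big(\widehat L_S(h)+\kappa(S,h)/m\,\|\,L(h)\big).
$$

Hence $\mathbb E_S\mathbb E_{h\sim P_S}e^Y\le\sum_jb_j$. Maurer [2004] proves that $\sum_jb_j\le2\sqrt m$ for $m\ge8$. The theorem follows from (3) and the joint convexity of $\mathrm{kl}_+$. ∎

### A.6 Proof of Theorem 3

Let $t=\lfloor4k\rfloor$ and $F^\flat(h,S)=\inf_{d(S,S')\le t}F(h,S')$. Fix $u>0$, put $s=u/(t+1)$, and form the Lipschitz minorant

$$
F_s(h,S)=\inf_{S'}\big[F(h,S')+s\,d(S,S')\big].
$$

Both infima are universally measurable, which suffices for all integrals used here.

The statistic $F_s$ has differences at most $s$, and $0\le F_s\le F$. Lemma 2 therefore gives $\mathbb E_S\mathbb E_{h\sim P_S}e^{F_s-2s\kappa}\le C$.

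If $F^\flat\ge u$, then $F_s\ge u$. Indeed, samples within distance $t$ have $F\ge u$, and all others have $s\,d(S,S')\ge u$. If also $\kappa\le k$, then $2s\kappa\le u/2$, because $t+1>4k$.

By Markov's inequality, $Y=F^\flat\,\mathbf 1\{\kappa\le k\}$ thus satisfies $\mathbb P[Y\ge u]\le Ce^{-u/2}$ for every $u>0$. Since $C\ge1$,

$$
\mathbb Ee^{Y/4}\le1+\frac C4\int_0^\infty e^{-u/4}\,du\le2C .
$$

Apply (3) to $Y/4$. For the posteriors in the theorem, $Y=F^\flat$ almost surely. ∎

### A.7 Proof of Corollary 2

Let $F=\frac12\inf\{u\ge0:G\le\psi(u)\}$. Then $\mathbb P_{S'}[2F>u]\le e^{-u}$, so $\mathbb E_{S'}e^F\le2$.

Whenever $d(S,S')\le4k$, we have $G(h,S)\le4k\beta+\psi(2F(h,S'))$. Taking the infimum over such $S'$ gives $G(h,S)\le4k\beta+\psi(2F^\flat(h,S))$.

Theorem 3 with $C=2$ gives $\mathbb E_QF^\flat\le4K_Q$. The claim follows because $\psi$ is concave and increasing. ∎

### A.8 Proof of Corollary 3

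Fix $U$, and let $\overline P^U_{\sigma,T}$ be the average of the $N$ families. Taking positive parts of measures is subadditive, so this average satisfies (2). Moreover, $P_{U_\sigma}\le Ne^\alpha\,\overline P^U_{\sigma,[m]}$.

For uniform $\sigma$, the statistic

$$
R(h,\sigma)=\tfrac12\big(\widehat L_{U_\sigma}(h)-\widehat L_{U_{1-\sigma}}(h)\big)
$$

has mean zero and differences at most $1/m$. Apply (14) to the averaged family and use the domination above:

$$
\mathbb E_\sigma\mathbb E_{h\sim P_{U_\sigma}}\exp\big(m(-R-2k/m)_+^2\big)\le2Ne^\alpha .
$$

Now average over $U\sim\mathcal D^{2m}$. The sample $U_{1-\sigma}$ has law $\mathcal D^m$ and is independent of the pair $S=U_\sigma$, $h\sim P_S$. Jensen's inequality over that sample gives

$$
\mathbb E_S\mathbb E_{h\sim P_S}\exp\left(m\Big(\frac{L(h)-\widehat L_S(h)}2-\frac{2k}m\Big)_+^2\right)\le2Ne^\alpha .
$$

Conclude by (3) and Jensen's inequality over $Q$. ∎

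## B Proofs of results in Section 4

### B.1 Proof of Lemma 3

The first two claims follow from (2). For signed measures, $(\nu+\nu')^+\le\nu^++\nu'^+$, and $(\nu\mathsf K)^+\le\nu^+\mathsf K$ for every Markov kernel $\mathsf K$.

For composition, fix $S$. The joint density at $T$ factors as $p^1_T(h_1)p^2_T(h_2\mid h_1)$, with respect to a dominating measure and a dominating kernel that do not depend on $T$. Where this density is positive, each deletion ratio is a product $ab$ of the ratios for the two stages. Sum the inequality $(1-ab)_+\le(1-a)_++(1-b)_+$, valid for $a,b\ge0$, over $i\in T$. ∎

### B.2 Proof of Lemma 4

(a) Every summand in Definition 2 is at most $1-e^{-\epsilon}$. For an $\epsilon$-sensitive prior, fill deleted positions with a fixed point, so that a deletion becomes a replacement.

(b) At most $k$ summands are nonzero, and each is at most one.

(c) Deleting an index other than $i$ cannot decrease the probability of the output $(i,z_i)$. A null output stays null after every deletion.

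(d) Let $(\alpha_i)_{i\in T}$ be optimal SVM dual variables. The optimality conditions and strong duality give

$$
\alpha_i\ge0,\qquad w_T=\sum_{i\in T}\alpha_iy_ix_i,\qquad V_T=\sum_{i\in T}\alpha_i-\tfrac12\|w_T\|^2 .
$$

In addition, $-\alpha_jy_jx_j$ is a subgradient at $w_T$ of the $j$th loss term. Hence $\alpha_iy_ix_i$ is a subgradient at $w_T$ of the objective for $T\setminus i$. That objective is $1$-strongly convex, so $\|w_T-w_{T\setminus i}\|\le\alpha_i$.

All the priors have the same normalizing constant. By the triangle inequality, the $i$th deletion ratio is at least $e^{-\alpha_i/\eta}$. The sum in Definition 2 is therefore at most

$$
\frac1\eta\sum_{i\in T}\alpha_i=\frac{V_T+\frac12\|w_T\|^2}\eta\le\frac{2V_T}\eta\le\frac{2V_{[m]}}\eta .
$$

The last step holds because adding nonnegative loss terms cannot decrease the minimum. ∎

### B.3 Proof of Corollary 4

Apply (5) with $R(h,S)=\widehat L_S(h)$.

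For the comparison, let $D=\max\{\mathsf D(Q\|P_S),2\}$. The explicit bound in Appendix B.4 of AKKM exceeds

$$
4\sqrt{4D/m+2\epsilon^2}+\sqrt{8\log(2/\delta)/m}.
$$

Ours is at most $2\epsilon+\sqrt{D/m}+\sqrt{\log(2/\delta)/m}$. It remains to note that $(2\epsilon+\sqrt{D/m})^2\le8\epsilon^2+2D/m$. ∎

### B.4 Proof of Proposition 1

Define $F(h_1,S)=\log\mathbb E_{h_2\sim P^2_S(\cdot\mid h_1)}e^{\Phi(h_1,h_2,S)}$. It has differences at most $s+\epsilon$, and $\Gamma(h_1)\le C$. The Donsker–Varadhan inequality, applied conditionally on $h_1$, gives

$$
\mathbb E_Q\Phi\le\mathbb E_{h_1\sim Q_1}\Big[F(h_1,S)+\mathsf D\big(Q(\cdot\mid h_1)\,\|\,P^2_S(\cdot\mid h_1)\big)\Big].
$$

Bound the first term by Theorem 1 and use the chain rule for relative entropy. ∎

### B.5 Proof of Theorem 4

Let $\mathcal D$ be uniform on $\mathcal Z=[m^3]$, and put $k=\lfloor bm\rfloor$. The distribution $P_{S,T}$ draws $v\in\{0,1\}^{\mathcal Z}$ with independent Bernoulli$(p)$ entries. It lets $I$ consist of the first $k$ indices $i\in T$ with $v(z_i)=1$, or all of them if there are fewer. It outputs $h=(v,I,(z_i)_{i\in I})$. The loss is

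$$
L(h,z)=v(z)\,\mathbf 1\{z\text{ is not among the points recorded in }h\}.
$$

Deleting an index outside $I$ leaves the probability of $h$ unchanged, and deleting one in $I$ makes it zero. So $\kappa(S,h)=|I|\le k$ on the support.

Let $Q$ be defined like $P_S$, except that $v(z)$ is Bernoulli$(a)$ at the sample points. With probability at least $1-1/m$ the sample points are distinct, and we work on this event. Given $S$, the hypothesis is a one-to-one function of $v$, so $\mathsf D(Q\|P_S)=m\,\mathrm{kl}(a\|p)$.

Under $Q$, the count $B=\sum_iv(z_i)$ is Binomial$(m,a)$, and $|I|=\min\{k,B\}$. Let $\bar v$ be the average of $v$ over $\mathcal Z$. By the law of large numbers, $B/m\to a$, $|I|/m\to b$ and $\bar v\to p$ in $Q$-probability. Since

$$
\widehat L_S(h)=\frac{B-|I|}m,\qquad L(h)=\bar v-\frac{|I|}{m^3},
$$

and all these quantities are bounded, the first four limits follow.

Next, define

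$$
R(h,S')=\frac1m\Big(\sum_{i\notin I}v(z_i')+\sum_{i\in I}\big(1-v(z_i')\big)\Big).
$$

This has differences at most $1/m$. Also $R(h,S)=(B-|I|)/m$ and $\overline R(h)=\bar v+(|I|/m)(1-2\bar v)$, which gives the last limit.

For the optimality claims, take $a=p$, so that $Q=P_S$. If the coefficient of $\kappa/m$ in (8) were $c\in[0,1)$, its left side would tend to $\mathrm{kl}(p-(1-c)b\,\|\,p)>0$ and its right side to zero.

If the coefficient in (5) were $c<2$, we would obtain $2b(1-p)\le cb$, which fails for small $p$. The same contradiction follows from Theorem 1 with coefficient $c<2$, on taking $F=-smR$ with $s=m^{-1/2}$ and using (13). ∎

### B.6 Proof of Theorem 5

Let $N=m^3$, let $\mathcal D$ be uniform on $[N]$, and let $\mathcal H=\{0,1\}^N\cup\{*,\dagger\}$. Put $L(v,z)=v(z)$ for $v\in\{0,1\}^N$, and give the two extra hypotheses zero loss.

Let $n(T)$ be the number of distinct points of $S_T$, and set

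$$
P_{S,T}(v)=2^{m-r-N-1}\,\mathbf 1\{n(T)\ge m-r\}\,\mathbf 1\{v(z_i)=0\text{ for all }i\in T\}.
$$

These masses sum to zero or to $2^{m-r-n(T)-1}\le1/2$. Set $P_{S,T}(*)=1/2$, and assign the remaining mass to $\dagger$.

With probability at least $1-1/m$, the sample points are distinct. On this event, let $V$ be the set of vectors that vanish on $S$. For $v\in V$, the mass $P_{S,T}(v)$ is the same for all $|T|\ge m-r$. Hence $\kappa_r(S,\cdot)=0$ on $V\cup\{*\}$. The prior $P_S$ is uniform on $V$, with total mass $2^{-r-1}$.

Put $w=\min\{1,K/r\}$, and let $Q$ place mass $1-w$ at $*$ and spread mass $w$ uniformly on $V$. Then $\kappa_r(S,Q)=0$, $\widehat L_S(Q)=0$, and

$$
\mathsf D(Q\|P_S)\le(1+wr)\log2\le2K,\qquad L(Q)=\frac w2\Big(1-\frac mN\Big)\ge\frac w4 .
$$

∎
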